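\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\title{The Asymptotically Optimal Symmetric Change of Measure\\ for Bayesian Cubature with Mat\'ern Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a point set made of $J$ fully symmetric sets, Bayesian cubature needs only $J$ linear equations, provided that the measure is fully symmetric. Karvonen, S\"arkk\"a and Oates proposed to reach other measures by a symmetric change of measure, and asked which symmetric measure is best. We answer this question asymptotically, in fixed dimension $m\ge2$, for Mat\'ern kernels of Sobolev order $s$, smooth positive densities $p$ with light tails (including all Gaussian mixtures), and sets of $N$ points that fill space at the optimal rate. The best density is proportional to the root mean square of $p$ over the symmetry group. The resulting rule has the mean squared error of exact Bayesian cubature on the same points, and reports the exact posterior variance, up to factors $1+\mathcal O(N^{-2/m})$. It is optimal among all combinations of a symmetric measure and a symmetric rule up to a factor $1+\mathcal O(N^{-\min(4,2s)/m})$, and no other admissible measure has this property on all such point sets. The same $J\times J$ matrix gives credible intervals with asymptotically exact coverage when the amplitude and length-scale are unknown, under a moment condition on the points. We also find the limiting distribution of optimal generators and show that the asymptotic price of symmetry, in integrand evaluations, is the exponential of a R\'enyi divergence.

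\medskip\noindent
\textbf{Keywords} probabilistic numerics $\cdot$ numerical integration $\cdot$ Gaussian processes $\cdot$ fully symmetric sets $\cdot$ optimal design
\end{abstract}

\section{Introduction}

We study the computation of
\[
I(f^\dagger)=\int_{\R^m}f^\dagger(x)\dif\nu(x),\qquad \dif\nu(x)=p(x)\dif x,
\]
from values of $f^\dagger$ on a set $X$ of $N$ points. Bayesian cubature \cite{Larkin,OHagan,Briol} models the integrand as a Gaussian process and returns the conditional distribution of its integral; a recent survey is \cite{Survey}. In general this requires the solution of a dense linear system of order $N$.

Symmetry shrinks the system. If the points, the kernel and the measure are invariant under coordinate permutations and sign changes, then one equation for each of the $J$ orbits suffices, and the cost is $\mathcal O(J^3+JN)$ \cite{KS}. The analyst chooses the points and the kernel, but not the measure. Karvonen, S\"arkk\"a and Oates \cite[Section~5]{KSO} therefore proposed to choose a symmetric density $p_*$ and to integrate $f^\dagger p/p_*$ against it. They tested this device numerically and left open how $p_*$ should be chosen, expecting the answer to depend on the cubature method. They also left open the optimal choice of the points and the calibration of the output.

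The device could lose information in three ways. It places the prior on $f^\dagger p/p_*$ instead of $f^\dagger$. It compresses $N$ observations into $J$ sums. Finally, it spends evaluations on the mirror images of useful points. We show that for Mat\'ern kernels only the last effect changes the error to first order, and we compute that change. The first effect does change the reported variance, and the right $p_*$ repairs it.

The closest theory concerns prediction with a misspecified covariance. Stein \cite{Stein88} proved asymptotic efficiency under equivalent Gaussian measures. Kirchner and Bolin \cite{KB} found a necessary and sufficient condition for general linear observations, under which the two covariances agree at high frequencies up to a \emph{constant} factor. A change of measure multiplies the process by a non-constant function, so it lies outside this condition. For lattice and locally lattice designs, Stein \cite{Stein95a,Stein95b} obtained sharp asymptotics for the prediction of integrals. Optimal designs in one dimension go back to Sacks and Ylvisaker \cite{SY}; see also \cite{Ritter}. Optimal rates for kernel quadrature on unbounded domains are given in \cite{BRS}. Our results concern general irregular point sets, and comparing two choices of $p_*$ requires the term after the leading constant.

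Let $G$ be the symmetry group and put
\begin{equation}\label{eq:rms}
\bar p(x)=\Big(\frac1{|G|}\sum_{g\in G}p(gx)^2\Big)^{1/2}.
\end{equation}
Root mean square densities are known to minimise the total variance when several integrals are estimated by importance sampling \cite{Hesterberg,BM}. That argument uses independent sampling and does not apply to kernel weights on deterministic points.

Our contributions hold for fixed $m\ge2$, a Mat\'ern kernel of order $s>m/2$, and the admissible densities of Section~\ref{sec:assumptions}. The first three concern the regular point sets defined there.
\emph{First}, every admissible change of measure attains the mean squared error of exact Bayesian cubature up to a factor $1+\mathcal O(N^{-2/m})$ (Theorem~\ref{thm:any}).
\emph{Second}, the choice $p_*\propto\bar p$ also reports the correct variance to this order. It is optimal to a higher order among all symmetric measures and all symmetric rules, and this property characterises it (Theorems~\ref{thm:main} and~\ref{thm:unique}). The optimal measure thus depends neither on $s$ nor on the points.
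\emph{Third}, if the generators have bounded moments, the $J$ orbit sums suffice to calibrate the output when the amplitude and length-scale of the prior are unknown (Theorem~\ref{thm:cover}).
\emph{Fourth}, we determine the asymptotics of the smallest posterior variance on symmetric sets, and the limiting distribution of optimal points (Theorem~\ref{thm:design}).

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:any} treats a general change of measure and Section~\ref{sec:opt} the optimal one. Calibration is the subject of Section~\ref{sec:cal} and the choice of points that of Section~\ref{sec:design}. Section~\ref{sec:discussion} discusses limitations.

\section{Background}\label{sec:background}

This section describes the standard method, its symmetric form and the change of measure, and then states our assumptions. The letters $c,C$ denote positive constants that may change from line to line and do not depend on the point set.

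\subsection{Standard Bayesian Cubature}

Write $\jb{x}=(1+|x|^2)^{1/2}$. Let $H^t$ be the Sobolev space on $\R^m$ with norm $\|f\|_t^2=\int\jb{\omega}^{2t}|\hat f(\omega)|^2\dif\omega$, where the Fourier transform is unitary. Fix $m\ge2$ and a real $s>m/2$, so that $s>1$. The prior has mean zero and the Mat\'ern covariance
\[
k(x-y)=(2\pi)^{-m}\int\jb{\omega}^{-2s}\e^{\ii\omega\cdot(x-y)}\dif\omega .
\]
Other amplitudes and length-scales reduce to this one by rescaling. For finite signed measures we write
\[
(F,D)=\iint k(x-y)\dif F(x)\dif D(y),\qquad \|F\|^2=(F,F)=\|F\|_{-s}^2 .
\]
For vectors of measures, inner products and squared norms are summed over the components.

A cubature rule $\mu$ on $X$ is an element of $V_X=\operatorname{span}\{\delta_x:x\in X\}$. Its error
\[
e(\mu)=\|\nu-\mu\|
\]
is both the root mean square error under the prior and the worst case error over the unit ball of $H^s$. Let $\Pi$ be the orthogonal projection onto $V_X$. We identify an integrable function $q$ with the measure $q\dif x$ and put
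\[
E_q=q-\Pi q,\qquad u_q=k*E_q,\qquad \sigma(X,q)=\|E_q\| .
\]
Then $\Pi q$ is the Bayesian cubature rule for $q$ and $\sigma(X,q)^2$ is the posterior variance \cite{Briol}. The function $u_q$ vanishes on $X$, and
\begin{equation}\label{eq:dual}
\sigma(X,q)^2=\int q\,u_q=\max\Big\{2\int qf-\|f\|_s^2:\ f\in H^s,\ f|_X=0\Big\}.
\end{equation}
We abbreviate $\sigma=\sigma(X,p)$. By Pythagoras' theorem, every rule on $X$ satisfies
\begin{equation}\label{eq:pyth}
e(\mu)^2=\sigma^2+\|\Pi(\nu-\mu)\|^2 .
\end{equation}

\subsection{Symmetry Properties}

Let $G$ be any finite group of orthogonal $m\times m$ matrices. A set, function or measure is \emph{symmetric} if it is invariant under $G$. The fully symmetric case is that of the $2^mm!$ signed permutation matrices. A symmetric point set is a disjoint union of orbits $[\lambda^1],\dots,[\lambda^J]$, and the $\lambda^j$ are its \emph{generators}.

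The group acts isometrically on measures, and it commutes with $\Pi$ when $X$ is symmetric. If $q$ is also symmetric, $\Pi q$ therefore gives a common weight $w_j$ to the points of $[\lambda^j]$. These weights solve the $J$ equations of \cite{KS},
\begin{equation}\label{eq:S}
\sum_{j=1}^JS_{ij}w_j=(k*q)(\lambda^i),\qquad S_{ij}=\sum_{x\in[\lambda^j]}k(\lambda^i-x).
\end{equation}

\subsection{Symmetric Change of Measure}

Given a positive density $p_*$, put $r=p/p_*$ and apply Bayesian cubature for $p_*$ to $rf^\dagger$. This defines the rule
\begin{equation}\label{eq:com}
\mu_*=r\,\Pi p_*,\qquad\text{for which}\qquad \nu-\mu_*=rE_{p_*}.
\end{equation}
If $X$ and $p_*$ are symmetric, then $\mu_*$ is obtained from \eqref{eq:S} and has the form
\begin{equation}\label{eq:orbitwise}
\mu(f)=\sum_{j=1}^Jc_j\sum_{x\in[\lambda^j]}p(x)f(x).
\end{equation}
We call any rule \eqref{eq:orbitwise} with real $c_j$ \emph{orbitwise}. Any positive symmetric density, even one that depends on $X$, combined with any symmetric cubature rule gives an orbitwise rule. This includes the fully symmetric Bayes--Sard rules of \cite{KSO}.

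\subsection{Assumptions}\label{sec:assumptions}

\paragraph{Densities.}
A smooth function with values in a Euclidean space is \emph{tempered} if it and each of its derivatives are bounded by polynomials. A probability density $p$ is \emph{admissible} if it is smooth and positive, $p(x)\le C\e^{-c|x|}$, and $\nabla\log p$ is tempered. Every finite mixture of non-degenerate Gaussians is admissible. We assume throughout that $p$ is admissible.

A change of measure is \emph{admissible} if $p_*$ is an admissible density and $p/p_*$ is bounded by a polynomial. The ratio $p/p_*$ is then tempered.

\paragraph{Point sets.}
A finite set cannot fill $\R^m$ uniformly, so we use the weighted fill distance
\[
h=h(X)=\sup_{x\in\R^m}\e^{-\sqrt{|x|}}\min\{1,\operatorname{dist}(x,X)\}.
\]
A sequence of sets with $N=\#X\to\infty$ is \emph{regular} if $h=\mathcal O(N^{-1/m})$. No separation of the points is required.

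For an example, place a grid of spacing about $\varepsilon\e^{\sqrt{|z|}}$ in each cube $z+[0,1]^m$, $z\in\Z^m$, for which this spacing is at most one, and take the union of the $G$-orbits of all these points. For fixed $G$ this set has $N\asymp\varepsilon^{-m}$ points and $h=\mathcal O(\varepsilon)$. We call it a \emph{graded grid}.

\section{Accuracy of a Change of Measure}\label{sec:any}

In this section we compare the rule \eqref{eq:com} with exact Bayesian cubature. No symmetry is needed. The idea is that multiplication by a function preserves $V_X$ and is nearly self-adjoint at the high frequencies where $E_{p_*}$ is concentrated. Four lemmas make this precise.

We use the following sampling inequality \cite{NWW,ALT}. Let $Q$ be a unit cube and $s>m/2$. There are $h_0,C>0$ such that
\begin{equation}\label{eq:sampling}
\|f\|_{L^2(Q)}\le Ch_Q^s\|f\|_{H^s(Q)}
\end{equation}
whenever $f$ vanishes on a subset of $Q$ with fill distance $h_Q\le h_0$ in $Q$.

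\begin{lemma}\label{lem:sampling}
If $f\in H^s$ vanishes on $X$, then $\|\e^{-s\sqrt{|x|}}f\|_0\le Ch^s\|f\|_s$. Moreover,
\[
\sigma(X,q)\le Ch^s\|\e^{s\sqrt{|x|}}q\|_0\qquad\text{and}\qquad\sigma(X,p)\ge cN^{-s/m}.
\]
\end{lemma}

\begin{proof}
Consider $Q_z=z+[0,1]^m$. If $h\e^{\sqrt{|z|}}$ is below a small constant, then $X\cap Q_z$ has fill distance at most $Ch\e^{\sqrt{|z|}}$ in $Q_z$, and \eqref{eq:sampling} gives
\[
\|f\|_{L^2(Q_z)}\le Ch^s\e^{s\sqrt{|z|}}\|f\|_{H^s(Q_z)}.
\]
Otherwise this inequality is trivial. Since $\sum_z\|f\|^2_{H^s(Q_z)}\le C\|f\|_s^2$, the first claim follows. The second follows from the first and \eqref{eq:dual}.

The third is the classical bump function bound. Divide $[0,1]^m$ into $n^m$ equal cubes, with $2N\le n^m\le2^{m+1}N$. At least half of them have no point of $X$ in their interior. Let $f$ be the sum of dilated copies of a fixed non-negative smooth bump on these cubes. Then $\int pf\ge c$, and $\|f\|_t\le Cn^t$ for integers $t\ge0$. By interpolation $\|f\|_s\le Cn^s$. Now use multiples of $f$ in \eqref{eq:dual}.
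\end{proof}

In particular, $\sigma\asymp N^{-s/m}$ along a regular sequence. The next lemma uses the exponential weights of Combes and Thomas \cite{CT}.

\begin{lemma}\label{lem:decay}
Let $|q(x)|\le C_0\e^{-c_0|x|}$, let $w$ be tempered, and let $0\le t\le s$. Then
\[
\|wE_q\|_{-s-t}\le Ch^{s+t},
\]
where $C$ depends on $q$ only through $C_0$ and $c_0$.
\end{lemma}

\begin{proof}
For small $\theta\in\R^m$ put $F_\theta=\e^{\theta\cdot x}E_q$ and $u_\theta=\e^{\theta\cdot x}u_q=(\e^{\theta\cdot x}k)*F_\theta$. The kernel decays exponentially, so analytic continuation of its Fourier transform gives
\[
\hat F_\theta(\omega)=(1+|\omega|^2-|\theta|^2+2\ii\theta\cdot\omega)^s\,\hat u_\theta(\omega).
\]
Choose $\theta_0<c_0/2$ so small that, for $|\theta|\le\theta_0$, the factor on the right differs from $\jb{\omega}^{2s}$ by at most $\frac12\jb{\omega}^{2s}$. Then $\|F_\theta\|_{-s-t}\asymp\|u_\theta\|_{s-t}$. These norms are finite because $F_\theta$ is a finite measure. As $u_\theta$ vanishes on $X$, Lemma~\ref{lem:sampling} gives
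\[
\tfrac12\|u_\theta\|_s^2\le\int u_\theta\dif F_\theta=\int\e^{\theta\cdot x}q\,u_\theta\le Ch^s\|u_\theta\|_s .
\]
Hence $\|u_\theta\|_s\le Ch^s$. A second use of Lemma~\ref{lem:sampling} gives $\|\e^{-s\sqrt{|x|}}u_\theta\|_0\le Ch^{2s}$.

Let $W(x)=\sum_{i=1}^m\cosh(\theta_0x_i/2)$. Since $\e^{s\sqrt{|x|}}\le CW(x)$, the last bound implies $\|u_\theta\|_0\le Ch^{2s}$ for $|\theta|\le\theta_0/2$. For these $\theta$, interpolation between $L^2$ and $H^s$ yields $\|u_\theta\|_{s-t}\le Ch^{s+t}$. Therefore $\|WE_q\|_{-s-t}\le Ch^{s+t}$. Finally, $w/W$ is a Schwartz function, so multiplication by it is bounded on $H^{-s-t}$.
\end{proof}

\begin{lemma}\label{lem:comm}
Let $j\in\{0,1,2\}$ and $t\in\{0,1\}$. Let $a\colon\R^m\times\R^m\to\R^n$ be tempered, and suppose that its derivatives of order less than $j$ vanish on the diagonal. There are $b$ and $C$ such that
\[
\Big|\sum_{i=1}^n\iint a_i(x,y)k(x-y)\dif F(x)\dif D_i(y)\Big|\le C\|\jb{x}^bF\|_{-s-j+t}\,\|D\|_{-s-t}
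\]
for all signed measures $F,D_1,\dots,D_n$ with absolute moments of every order. The constants depend on $a$ only through the polynomial bounds on the Euclidean norms of its derivatives. In particular they do not depend on $n$.
\end{lemma}

\begin{proof}
Taylor's formula gives $a=\sum_{|\alpha|=j}(x-y)^\alpha a_\alpha$ with tempered $a_\alpha$. For a sufficiently large even integer $b$, the function $a_\alpha(x,y)\jb{x}^{-b}\jb{x-y}^{-b}$ has integrable derivatives up to any prescribed order. We can therefore write it as
\[
\iint A_\alpha(\xi,\eta)\e^{\ii(\xi\cdot x+\eta\cdot y)}\dif\xi\dif\eta,
\qquad\text{with}\qquad
\iint|A_\alpha|\,\jb{\xi}^{s+2}\jb{\eta}^{s+2}\dif\xi\dif\eta\le C .
\]
The Fourier transform of $k_\alpha(z)=z^\alpha\jb{z}^bk(z)$ is a multiple of $\partial^\alpha(1-\Delta)^{b/2}\jb{\omega}^{-2s}$, which is $\mathcal O(\jb{\omega}^{-2s-j})$. By the Cauchy--Schwarz inequality,
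\[
\Big|\iint k_\alpha(x-y)\dif F'(x)\dif D'(y)\Big|\le C\|F'\|_{-s-j+t}\|D'\|_{-s-t}.
\]
Apply this to $F'=\e^{\ii\xi\cdot x}\jb{x}^bF$ and $D'=\e^{\ii\eta\cdot y}A_\alpha(\xi,\eta)\cdot D$. Peetre's inequality, $\jb{\omega+\xi}^l\le C\jb{\omega}^l\jb{\xi}^{|l|}$, bounds the right side by
\[
C|A_\alpha|\,\jb{\xi}^{s+2}\jb{\eta}^{s+2}\,\|\jb{x}^bF\|_{-s-j+t}\|D\|_{-s-t}.
\]
It remains to integrate over $\xi$ and $\eta$ and to sum over $\alpha$.
\end{proof}

The proof of the last lemma uses the identity behind the IMS localisation formula of mathematical physics \cite{Simon}.

\begin{lemma}\label{lem:local}
Let $q$ be as in Lemma~\ref{lem:decay} and let $w\colon\R^m\to\R^n$ be tempered. Then
\[
\|\Pi(wE_q)\|\le Ch^{s+1}\qquad\text{and}\qquad\Big|\,\|wE_q\|^2-\int|w|^2q\,u_q\Big|\le Ch^{2s+2}.
\]
The constant depends only on $m$, $s$, the decay bound for $q$ and the derivative bounds for $w$.
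\end{lemma}

\begin{proof}
Let $D\in V_X^n$. Since $w_iD_i\in V_X$, we have $(E_q,w_iD_i)=0$. Hence
\[
(wE_q,D)=\sum_i\iint\big(w_i(x)-w_i(y)\big)k(x-y)\dif E_q(x)\dif D_i(y).
\]
Lemma~\ref{lem:comm} with $(j,t)=(1,0)$, followed by Lemma~\ref{lem:decay}, bounds this by $Ch^{s+1}\|D\|$. This proves the first claim.

For the second, insert
\[
w(x)\cdot w(y)=\tfrac12|w(x)|^2+\tfrac12|w(y)|^2-\tfrac12|w(x)-w(y)|^2
\]
into the double integral defining $\|wE_q\|^2$. The first two terms give $\int|w|^2u_q\dif E_q$. This equals $\int|w|^2q\,u_q$ because $u_q$ vanishes on $X$. The third term is $\mathcal O(h^{2s+2})$ by Lemma~\ref{lem:comm} with $(j,t)=(2,1)$ and Lemma~\ref{lem:decay}.
\end{proof}

\begin{theorem}\label{thm:any}
For every admissible change of measure there is a constant $C$ such that, for every point set $X$,
\[
0\le e(\mu_*)^2-\sigma^2\le Ch^{2s+2}
\qquad\text{and}\qquad
\Big|e(\mu_*)^2-\int\frac{p^2}{p_*}\,u_{p_*}\Big|\le Ch^{2s+2}.
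\]
Along a regular sequence, $e(\mu_*)^2=(1+\mathcal O(N^{-2/m}))\,\sigma^2$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:local} with $q=p_*$ and $w=r$, and use \eqref{eq:pyth} and \eqref{eq:com}. The last claim follows from the lower bound in Lemma~\ref{lem:sampling}.
\end{proof}

\begin{remark}
The variance reported after the change of measure is $\int p_*u_{p_*}$. If $X$ and $p_*$ are symmetric, then so is $u_{p_*}$, and the actual mean squared error is $\int(\bar p/p_*)^2p_*u_{p_*}$ to leading order. This suggests taking $p_*$ proportional to $\bar p$.
\end{remark}

\section{The Optimal Symmetric Change of Measure}\label{sec:opt}

We first prove that the root mean square density is optimal and then that it is the only optimal choice.

\subsection{Optimality}

For a symmetric set $X$, define
\[
\bar\mu=\frac p{\bar p}\,\Pi\bar p\qquad\text{and}\qquad\bar\sigma=\sigma(X,\bar p).
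\]
Thus $\bar\mu$ is the rule \eqref{eq:com} for $p_*=\bar p/\!\int\bar p$, and $\bar\sigma$ is its reported standard deviation multiplied by $\int\bar p$. The normalising constant need not be computed. Given the kernel integrals of $\bar p$, both quantities are obtained from \eqref{eq:S} at cost $\mathcal O(J^3+JN)$. Put $\tau=\min(2,s)$, so that $\tau>1$.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $p$, $s$ and $m$, such that for every finite orthogonal group $G$ and every symmetric set $X$:
\begin{enumerate}
\item[(i)] $0\le e(\bar\mu)^2-\sigma^2\le Ch^{2s+2}$;
\item[(ii)] $|e(\bar\mu)^2-\bar\sigma^2|\le Ch^{2s+2}$;
\item[(iii)] $e(\bar\mu)^2\le e(\mu)^2+Ch^{2s+2\tau}$ for every orbitwise rule $\mu$ on $X$.
\end{enumerate}
Along a regular sequence, $e(\bar\mu)^2/\sigma^2$ and $\bar\sigma^2/\sigma^2$ are therefore $1+\mathcal O(N^{-2/m})$, and
\begin{equation}\label{eq:optimal}
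e(\bar\mu)^2\le\big(1+\mathcal O(N^{-2\tau/m})\big)\min_{\mu\ \mathrm{orbitwise}}e(\mu)^2 .
\end{equation}
\end{theorem}

\begin{proof}
Define $v\colon\R^m\to\R^G$ by
\[
v_g(x)=|G|^{-1/2}\,\frac{p(gx)}{\bar p(x)} .
\]
By \eqref{eq:rms}, $|v(x)|=1$ for every $x$. The quotient $\partial^\alpha(\bar p^2)/\bar p^2$ is a weighted average of the corresponding quotients for the functions $p(gx)^2$. It follows that $|\partial^\alpha v_g|\le C_\alpha\jb{x}^{b_\alpha}v_g$ with constants independent of $G$. So $v$ is tempered, uniformly in $G$. Also, $\bar p$ satisfies the same decay bound as $p$.

Let $F$ be a symmetric measure. The measures $|G|^{1/2}v_gF$ are the images of $(p/\bar p)F$ under the elements of $G$. Hence
\begin{equation}\label{eq:unfold}
\|(p/\bar p)F\|=\|vF\|\qquad\text{and}\qquad\|\Pi((p/\bar p)F)\|=\|\Pi(vF)\| .
\end{equation}
Write $\bar E=E_{\bar p}$. This measure is symmetric, and $\nu-\bar\mu=(p/\bar p)\bar E$. Lemma~\ref{lem:local} with $w=v$ now gives (i), by \eqref{eq:pyth}. It also gives (ii), because $\int|v|^2\bar p\,u_{\bar p}=\bar\sigma^2$.

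For (iii), an orbitwise rule satisfies $\nu-\mu=(p/\bar p)(\bar E+D)$ for some symmetric $D\in V_X$. By \eqref{eq:unfold},
\[
e(\mu)^2=e(\bar\mu)^2+2(v\bar E,vD)+\|vD\|^2 .
\]
We have $(\bar E,D)=0$. Since $|v|=1$, we also have $v(x)\cdot v(y)=1-\frac12|v(x)-v(y)|^2$ and $D=\sum_gv_g\,(v_gD)$. Therefore
\[
(v\bar E,vD)=-\frac12\sum_g\iint|v(x)-v(y)|^2\,v_g(y)\,k(x-y)\dif\bar E(x)\dif(v_gD)(y).
\]
Lemma~\ref{lem:comm} with $(j,t)=(2,0)$ bounds the modulus by $C\|\jb{x}^b\bar E\|_{-s-2}\|vD\|$. By Lemma~\ref{lem:decay} with $t=\tau$, this is at most $Ch^{s+\tau}\|vD\|$. Thus
\begin{equation}\label{eq:gap}
e(\mu)^2-e(\bar\mu)^2\ge\|vD\|\big(\|vD\|-Ch^{s+\tau}\big)\ge-Ch^{2s+2\tau}.
\end{equation}
The relative bounds follow from $e(\mu)\ge\sigma\ge cN^{-s/m}$.
\end{proof}

\begin{remark}
The group may grow with $N$. For even $m$, take the product of $m/2$ planar polar grids, each with $n$ equally spaced angles and of order $n$ radii graded as in Section~\ref{sec:assumptions}. These sets are regular, and they have $J\asymp N^{1/2}$ orbits under the product of the rotation groups. Given the kernel integrals, the posterior for a non-symmetric $p$ is then recovered to the accuracy of Theorem~\ref{thm:main} at cost $\mathcal O(N^{3/2})$.
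\end{remark}

\subsection{Uniqueness}

From now on $G$ is fixed. To separate $\bar p$ from other densities we use point sets that are locally periodic. For a $\Z^m$-periodic distribution $P=\sum_{\kappa\in2\pi\Z^m}P_\kappa\e^{\ii\kappa\cdot x}$, write
\[
|P|_t^2=\sum_{\kappa\ne0}|\kappa|^{2t}|P_\kappa|^2\qquad\text{and}\qquad P^\varepsilon(x)=P(x/\varepsilon),\quad0<\varepsilon\le1 .
\]
The following lemma is a Fourier form of two-scale convergence \cite{Allaire}.

\begin{lemma}\label{lem:twoscale}
Let $\varphi,\psi\in C_c^\infty(\R^m)$ and $t\in\R$. Let $P,Q$ be real periodic distributions with $P_0=Q_0=0$, $|P|_t<\infty$ and $|Q|_{-t}<\infty$.
\begin{enumerate}
\item[(a)] $\|\varphi P^\varepsilon\|_t\le C\varepsilon^{-t}|P|_t$.
\item[(b)] The duality pairing of $\varphi P^\varepsilon$ and $\psi Q^\varepsilon$ tends to $\big(\int\varphi\psi\big)\sum_\kappa P_\kappa\overline{Q_\kappa}$ as $\varepsilon\to0$.
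\item[(c)] Let $T$ be a Fourier multiplier with $|T(\omega)|\le C\jb{\omega}^{-l}$, and suppose that $\varepsilon^{-l}T(\omega+\kappa/\varepsilon)\to T^0(\kappa)$ for all $\omega$ and $\kappa\ne0$. Then
\[
\|T(\varphi P^\varepsilon)-\varepsilon^l\varphi\,(T^0P)^\varepsilon\|_{t+l}=o(\varepsilon^{-t}),
\]
where $T^0P$ has mean zero and coefficients $T^0(\kappa)P_\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Fourier transform of $\varphi P^\varepsilon$ is $\sum_\kappa P_\kappa\hat\varphi(\omega-\kappa/\varepsilon)$. Put $\Phi=\jb{\cdot}^{|t|}|\hat\varphi|$. By Peetre's inequality, the modulus of this transform times $\jb{\omega}^t$ is at most
\[
C\varepsilon^{-t}\sum_{\kappa\ne0}|\kappa|^t|P_\kappa|\,\Phi(\omega-\kappa/\varepsilon).
\]
The function $\Phi$ is integrable, and $\sum_\kappa\Phi(\omega-\kappa/\varepsilon)$ is uniformly bounded. The Cauchy--Schwarz inequality now gives (a).

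By (a) and the bound $|T^0(\kappa)|\le C|\kappa|^{-l}$, it suffices to prove (b) and (c) for trigonometric polynomials. Then (b) is the Riemann--Lebesgue lemma. Claim (c) follows for each Fourier mode by dominated convergence, with Peetre's inequality providing the majorant.
\end{proof}

If $|P|_{-s}<\infty$, then (a)--(c) with $T(\omega)=\jb{\omega}^{-2s}$ give
\begin{equation}\label{eq:cell}
\|\varphi P^\varepsilon\|^2=\varepsilon^{2s}\Big(|P|_{-s}^2\int\varphi^2+o(1)\Big).
\end{equation}

\begin{lemma}\label{lem:witness}
Let $q$ be an admissible density and let $r$ be real, tempered and non-constant. For small $\varepsilon$ there are symmetric sets $X_\varepsilon$, with $N\asymp\varepsilon^{-m}$ and $h=\mathcal O(\varepsilon)$, and measures $D_\varepsilon\in V_{X_\varepsilon}$ such that
\[
|(rE_q,D_\varepsilon)|\ge c\,\varepsilon^{2s+1}\qquad\text{and}\qquad\|\jb{x}^bD_\varepsilon\|=\mathcal O(\varepsilon^s)\ \text{ for every }b .
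\]
\end{lemma}

\begin{proof}
Points with trivial stabiliser are dense. So there is a ball $B$ whose images under $G$ are disjoint and on which some partial derivative of $r$ does not vanish. Take a non-zero $\varphi\ge0$ in $C_c^\infty(B)$, and $\chi\in C_c^\infty(B)$ equal to one near the support of $\varphi$. Then $d=\int\varphi\,q\,\nabla r$ is a non-zero vector. The absolutely convergent Fourier series
\[
\Psi(y)=2s\sum_{\kappa\ne0}(d\cdot\kappa)\,|\kappa|^{-2s-2}\sin(2\kappa\cdot y)
\]
has non-zero coefficients, so we can fix $y$ with $\Psi(y)\ne0$.

Let $Y=\{y,-y\}+\Z^m$. Form $X_\varepsilon$ from the graded grid by replacing its points in $gB$ with $g(\varepsilon Y\cap B)$, for each $g\in G$. This set has the required size and fill distance. Define
\[
P=1-\frac12\sum_{z\in\Z^m}(\delta_{y+z}+\delta_{-y+z}),\qquad
Q=\sum_{z\in\Z^m}(\delta_{y+z}-\delta_{-y+z}),\qquad
D_\varepsilon=\varphi Q^\varepsilon .
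\]
Both $P$ and $Q$ have mean zero, and $P_\kappa=-\cos(\kappa\cdot y)$ and $Q_\kappa=-2\ii\sin(\kappa\cdot y)$ for $\kappa\ne0$. The norm bound for $D_\varepsilon$ follows from Lemma~\ref{lem:twoscale}(a).

We first show that, for every $\psi\in C_c^\infty(B)$,
\begin{equation}\label{eq:residual}
\|\psi E_q-\psi qP^\varepsilon\|=o(\varepsilon^s).
\end{equation}
The difference lies in $V_{X_\varepsilon}$, so it suffices to bound the projections of the two terms. The first projection is $\mathcal O(\varepsilon^{s+1})$ by Lemma~\ref{lem:local}. For the second, let $U$ have mean zero and coefficients $|\kappa|^{-2s}P_\kappa$. It is continuous and even, hence constant on $Y$. The function $\varepsilon^{2s}\psi q\,(U^\varepsilon-U(y))$ therefore vanishes on $X_\varepsilon$. By Lemma~\ref{lem:twoscale}(c), it is within $o(\varepsilon^s)$ of $k*(\psi qP^\varepsilon)$ in $H^s$. Thus $|(\psi qP^\varepsilon,D)|\le o(\varepsilon^s)\|D\|$ uniformly in $D\in V_{X_\varepsilon}$, which proves \eqref{eq:residual}.

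Next, since $(E_q,rD_\varepsilon)=0$,
\[
(rE_q,D_\varepsilon)=\iint\big(r(x)-r(x')\big)k(x-x')\dif E_q(x)\dif D_\varepsilon(x').
\]
Replace $r(x)-r(x')$ by $\chi(x)\nabla r(x)\cdot(x-x')$. The difference, multiplied by $\varphi(x')$, vanishes to second order on the diagonal. Apply Lemma~\ref{lem:comm} with $(j,t)=(2,1)$ to $E_q$ and $\chi Q^\varepsilon$. By Lemmas~\ref{lem:decay} and~\ref{lem:twoscale}(a), the replacement costs $\mathcal O(\varepsilon^{2s+2})$. What remains is
\[
\sum_{i=1}^m\int(T_iD_\varepsilon)\,\chi\,\partial_ir\dif E_q ,
\]
where $T_i$ is convolution with $x_ik(x)$ and has the symbol $-2\ii s\,\omega_i\jb{\omega}^{-2s-2}$.

Lemma~\ref{lem:twoscale}(c) with $t=-s-1$ and $l=2s+1$ shows that, in $H^s$,
\[
T_iD_\varepsilon=\varepsilon^{2s+1}\varphi\,(T_i^0Q)^\varepsilon+o(\varepsilon^{s+1}),
\qquad
(T_i^0Q)_\kappa=-4s\,\kappa_i|\kappa|^{-2s-2}\sin(\kappa\cdot y).
\]
In particular $\|T_iD_\varepsilon\|_s=\mathcal O(\varepsilon^{s+1})$. Using \eqref{eq:residual} with $\psi=\chi\partial_ir$ and then Lemma~\ref{lem:twoscale}(b), we obtain $(rE_q,D_\varepsilon)=\varepsilon^{2s+1}(\Psi(y)+o(1))$.
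\end{proof}

\begin{theorem}\label{thm:unique}
\begin{enumerate}
\item[(i)] Let $p_*$ be a symmetric admissible change of measure that is not proportional to $\bar p$. There is a regular sequence of symmetric sets along which
\[
e(\mu_*)^2\ge(1+cN^{-2/m})\,e(\bar\mu)^2 .
\]
In particular, \eqref{eq:optimal} fails for $\mu_*$.
\item[(ii)] If $p$ is not symmetric, there is a regular sequence of symmetric sets along which every orbitwise rule satisfies $e(\mu)^2\ge(1+cN^{-2/m})\,\sigma^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The function $\bar r=\bar p/p_*$ is tempered and non-constant. Apply Lemma~\ref{lem:witness} to $\bar r$ and $q=p_*$. We have $\nu-\mu_*=(p/\bar p)(\bar E+D)$, where $D=\Pi(\bar rE_{p_*})$ is symmetric. Lemma~\ref{lem:comm} with $j=t=0$ and $a(x,y)=v(y)$ gives
\[
c\,\varepsilon^{2s+1}\le|(D_\varepsilon,D)|\le C\|\jb{x}^bD_\varepsilon\|\,\|vD\|\le C\varepsilon^s\|vD\| .
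\]
So $\|vD\|\ge c\,\varepsilon^{s+1}$. As $\tau>1$, \eqref{eq:gap} gives $e(\mu_*)^2-e(\bar\mu)^2\ge c\,\varepsilon^{2s+2}$ for small $\varepsilon$. The claim follows because $e(\bar\mu)^2=\mathcal O(\varepsilon^{2s})$.

(ii) Apply Lemma~\ref{lem:witness} to $q=\bar p/\!\int\bar p$ and the non-constant function $r=p/q$. It gives $\|\Pi(\nu-\bar\mu)\|\ge c\,\varepsilon^{s+1}$. Now use \eqref{eq:pyth} and Theorem~\ref{thm:main}(iii).
\end{proof}

\section{Calibration from Orbit Sums}\label{sec:cal}

So far the prior has been known. Suppose now that $f$ is a centred Gaussian process whose covariance $k_0$ has $\beta(\ell^{-2}+|\omega|^2)^{-s}$ in place of $\jb{\omega}^{-2s}$. The order $s$ is known, but $\beta>0$ and $\ell>0$ are not. We continue to compute with $k$, and set
\[
y_j=\sum_{x\in[\lambda^j]}\frac{p(x)}{\bar p(x)}f(x),\qquad
\Sigma_{ij}=\#[\lambda^i]\,S_{ij},\qquad
\hat\beta=\frac1J\,y^{\mathsf T}\Sigma^{-1}y .
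\]
This needs one more solve with the matrix in \eqref{eq:S}. For the full likelihood on a bounded domain of dimension at most three, the consistency of such an estimator under a wrong length-scale is due to Zhang \cite{Zhang}.

\begin{theorem}\label{thm:cover}
Consider a regular sequence of symmetric sets for which $J^{-1}\sum_j|\lambda^j|^l$ is bounded for each $l\ge1$, such as the graded grids. Let $\sigma_0^2$ be the posterior variance of $I(f)$ under $k_0$, given all $N$ values. Then
\[
\frac{\hat\beta\,\bar\sigma^2}{\sigma_0^2}\to1\ \text{ in probability}
\qquad\text{and}\qquad
\frac{I(f)-\bar\mu(f)}{\hat\beta^{1/2}\,\bar\sigma}\to\mathrm N(0,1)\ \text{ in distribution}.
\]
\end{theorem}

\begin{proof}
Let $(\cdot,\cdot)_{k_0}$ be the inner product defined by $k_0$. Its norm is equivalent to $\|\cdot\|$, and a comparison of spectral densities gives
\begin{equation}\label{eq:k0}
|(F,D)_{k_0}-\beta(F,D)|\le C\|F\|_{-s-1}\|D\|_{-s-1}.
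\end{equation}
Take $F=\nu-\bar\mu$. By Lemma~\ref{lem:decay}, $\|F\|_{-s-1}\le Ch^{s+1}$. By Theorem~\ref{thm:main}(ii), the centred Gaussian variable $I(f)-\bar\mu(f)$ therefore has variance $(1+o(1))\beta\bar\sigma^2$. Theorem~\ref{thm:main}(i), \eqref{eq:pyth} and \eqref{eq:k0} also give $|(F,D)_{k_0}|\le Ch^{s+1}\|D\|$ for $D\in V_X$. Applying \eqref{eq:pyth} with the kernel $k_0$, we get $\sigma_0^2=(1+o(1))\beta\bar\sigma^2$. By Slutsky's lemma it remains to show that $\hat\beta\to\beta$ in probability.

On the $J$-dimensional space of symmetric $D\in V_X$, consider the quadratic form
\[
\mathcal B(D)=(vD,vD)_{k_0}-\beta\|D\|^2 .
\]
Let $\zeta_1,\dots,\zeta_J$ be its eigenvalues relative to $\|D\|^2$. If $D$ has the vector $w$ of orbit weights, then $\|D\|^2=w^{\mathsf T}\Sigma w$. As in \eqref{eq:unfold}, the variance of $w^{\mathsf T}y$ is $(vD,vD)_{k_0}$. Hence
\[
\hat\beta=\frac1J\sum_{j=1}^J(\beta+\zeta_j)\xi_j^2
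\]
with independent standard normal variables $\xi_j$. It suffices to prove that $J^{-1}\sum_j\zeta_j^2\to0$.

For $R\ge1$ let $n(R)$ be the number of generators of norm greater than $R$. The symmetric $D$ supported in the ball of radius $R$ form a subspace of codimension $n(R)$. On this subspace, multiplication by a tempered function has $H^{-s-1}$ operator norm at most polynomial in $R$, as one sees by inserting a cut-off. Thus \eqref{eq:k0} and Lemma~\ref{lem:comm}, with $a=|v(x)-v(y)|^2$ and $(j,t)=(2,1)$, give
\[
|\mathcal B(D)|\le CR^b\|D\|_{-s-1}^2
\]
there, for some $b>0$. The min-max principle now has two consequences.

First, at most $2n(R)$ of the $|\zeta_j|$ exceed $CR^b$. Since $n(R)/J\le C_lR^{-l}$ for every $l$, the averages $J^{-1}\sum_j\zeta_j^4$ are bounded. Second, the embedding $H^{-s}\subset H^{-s-1}$ is compact on distributions supported in a fixed ball. So, for each $\eta>0$, at most $2n(R)+C_{R,\eta}$ of the $|\zeta_j|$ exceed $\eta$. Letting $J\to\infty$ and then $R\to\infty$ shows that their proportion tends to zero. Together with the bound on fourth moments, this proves the claim.
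\end{proof}

\section{Selection of Fully Symmetric Sets}\label{sec:design}

By Theorem~\ref{thm:main}, the only first-order cost of symmetry is the restriction on the points. In this section we compute it. The proof localises to small cubes, as in Zador's theorem on quantisation \cite{Zador} and the work of Hardin and Saff on minimal energy \cite{HS}.

Put
\[
\varrho=\frac{2s}m\qquad\text{and}\qquad\gamma=\frac2{1+\varrho}.
\]
For a finite non-empty subset $Y$ of the torus $\R^m/\Z^m$, let $\mathcal V(Y)$ be the minimum of $|P|_{-s}^2$ over all $P=1-\sum_{y\in Y}w_y\delta_y$ with $\sum_yw_y=1$. Define
\[
\Theta=\inf_Y\,(\#Y)^\varrho\,\mathcal V(Y).
\]
This finite constant depends only on $s$ and $m$. The bump functions in the proof of Lemma~\ref{lem:sampling} show that it is positive.

\begin{theorem}\label{thm:design}
With the infimum taken over symmetric sets of at most $N$ points,
\begin{equation}\label{eq:zador}
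\lim_{N\to\infty}N^\varrho\inf_X\sigma(X,p)^2=\Theta\Big(\int\bar p^{\,\gamma}\Big)^{2/\gamma}.
\end{equation}
The same limit holds with $e(\bar\mu)^2$ in place of $\sigma(X,p)^2$. If a sequence $X_N$ of such sets attains the limit \eqref{eq:zador}, then
\[
\frac{\#(X_N\cap A)}N\to\frac{\int_A\bar p^{\,\gamma}}{\int\bar p^{\,\gamma}}
\]
for every symmetric Borel set $A$ whose boundary has Lebesgue measure zero.
\end{theorem}

\begin{proof}
Let $\Omega$ be an open fundamental domain of $G$. We use finitely many disjoint closed cubes $Q_i\subset\Omega$, with centres $x_i$, and smooth functions $0\le\varphi_i\le1$ supported in their interiors. Fix a small $\eta>0$. Let $X'$ be a graded grid with at most $\eta N$ points and $h(X')\le C(\eta N)^{-1/m}$.

\emph{Upper bound.} Choose $Y$ with $(\#Y)^\varrho\mathcal V(Y)\le\Theta+\eta$, regard it as a periodic subset of $\R^m$, and let $P$ be its minimiser. Choose the cubes and the $\varphi_i$ so that $\bar p$ varies by a factor of at most $1+\eta$ on each cube, and so that
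\[
\psi=1-\sum_{g,i}\varphi_i\circ g^{-1}\qquad\text{satisfies}\qquad\|\e^{s\sqrt{|x|}}\psi p\|_0\le\eta^{1+s/m}.
\]
Define $N_i$ and $\varepsilon_i$ by
\[
N_i=\#Y\,|Q_i|\,\varepsilon_i^{-m}=(1-2\eta)N\,\frac{\int_{Q_i}\bar p^{\,\gamma}}{\int\bar p^{\,\gamma}} .
\]
Let $X$ be the union of $X'$ and all the sets $g(\varepsilon_iY\cap Q_i)$. It is symmetric, and it has at most $N$ points when $N$ is large.

Let $F_{g,i}$ be the image under $g$ of the measure $\varphi_i\,(p\circ g)\,P^{\varepsilon_i}$. Then $\sum F_{g,i}$ differs from $(1-\psi)p$ by an element of $V_X$. By Lemma~\ref{lem:sampling},
\[
\sigma(X,p)\le\sigma(X',\psi p)+\Big\|\sum_{g,i}F_{g,i}\Big\|\le C\eta N^{-s/m}+\Big\|\sum_{g,i}F_{g,i}\Big\| .
\]
Distinct $F_{g,i}$ have disjoint compact supports. Apply Lemma~\ref{lem:comm} with $(j,t)=(2,1)$ and $a$ a product of two disjointly supported cut-offs. By Lemma~\ref{lem:twoscale}(a), their inner products are $o(N^{-\varrho})$. Hence \eqref{eq:cell} gives
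\[
\Big\|\sum_{g,i}F_{g,i}\Big\|^2\le(\Theta+\eta)\,|G|\sum_i\Big(\frac{|Q_i|}{N_i}\Big)^{\varrho}\int_{Q_i}\bar p^{\,2}+o(N^{-\varrho}).
\]
Since $2-\gamma\varrho=\gamma$, for large $N$ this is at most $(1+C\eta)\,\Theta N^{-\varrho}(\int\bar p^{\,\gamma})^{1+\varrho}$. For fixed $\eta$ these sets are regular, so $e(\bar\mu)/\sigma\to1$ by Theorem~\ref{thm:main}. Letting $\eta\to0$ proves the upper bound for both quantities.

\emph{Lower bound.} As $e(\bar\mu)\ge\sigma$, it suffices to treat $\sigma$. Let $X$ be symmetric with at most $N$ points. Adding $X'$ does not increase $\sigma$, so we may assume that $X\supset X'$ and $\#X\le(1+\eta)N$. Fix $R$, take all cubes inside the ball of radius $R$, and put $N_i=\#(X\cap Q_i)$. For large $N$, the fill distance of $X\cap Q_i$ in $Q_i$ is at most $C_{\eta,R}N^{-1/m}$.

We need a test function for each cube. Given $Y$ and its minimiser $P$, let $U$ have mean zero and coefficients $|\kappa|^{-2s}P_\kappa$. Minimality implies that $U$ is constant on $Y$. Subtracting this constant gives a periodic function $f_Y$ that vanishes on $Y$ and satisfies
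\[
\int_{[0,1]^m}f_Y=|f_Y|_s^2=\mathcal V(Y).
\]
If $Y$ has a small fill distance $h_Y$, then \eqref{eq:sampling} gives $\|f_Y\|_{L^2}\le Ch_Y^s|f_Y|_s$, after the $L^2$ term on the right is absorbed. Consequently $\mathcal V(Y)\le\|f_Y\|_{L^2}\le Ch_Y^{2s}$.

Apply this to $X\cap Q_i$ after rescaling $Q_i$ to the unit cube. We obtain a function $f_i$, periodic with period cell $Q_i$ and vanishing on $X\cap Q_i$, such that
\begin{gather}
\mathcal V_i:=\int_{Q_i}f_i=\int_{Q_i}|(-\Delta)^{s/2}f_i|^2\ge\Theta\,|Q_i|^{1+\varrho}N_i^{-\varrho},\label{eq:Vi}\\
\|f_i\|_{L^2(Q_i)}\le C_{\eta,R}\,N^{-\varrho}|Q_i|^{1/2}.\label{eq:fi}
\end{gather}
By scaling, the constant in \eqref{eq:fi} does not depend on the cube.

For fixed cubes, interpolation shows that the periodic $H^{s-1}$ norm of $f_i$ is $\mathcal O(N^{-(s+1)/m})$. Moreover,
\[
\big|\jb{\omega}^s-|\kappa|^s\big|\le C\jb{\kappa}^{s-1}\jb{\omega-\kappa}^s .
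\]
Expanding $f_i$ in a Fourier series and arguing as in Lemma~\ref{lem:twoscale}(a), we find
\begin{equation}\label{eq:cut}
\big\|(1-\Delta)^{s/2}(\varphi_if_i)-\varphi_i(-\Delta)^{s/2}f_i\big\|_0=\mathcal O(N^{-(s+1)/m}).
\end{equation}

Now let $f=\sum_{g,i}p(gx_i)\,(\varphi_if_i)\circ g^{-1}$, which vanishes on $X$. The cubes $gQ_i$ are disjoint, so \eqref{eq:cut} gives
\[
\|f\|_s^2\le|G|\sum_i\bar p(x_i)^2\mathcal V_i+o(N^{-\varrho}).
\]
By \eqref{eq:fi}, $\int pf$ differs from $|G|\sum_i\bar p(x_i)^2\mathcal V_i$ by at most
\[
C_{\eta,R}\,N^{-\varrho}\sum_{g,i}|Q_i|^{1/2}\,\big\|\varphi_i\,(p\circ g)-p(gx_i)\big\|_{L^2(Q_i)}.
\]
This is at most $\eta N^{-\varrho}$ if the cubes are small enough and each $\varphi_i$ is close enough to one in $L^2(Q_i)$. We make these choices independently of $N$ and $X$. For large $N$, \eqref{eq:dual} and \eqref{eq:Vi} now give
\begin{equation}\label{eq:lower}
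\sigma(X,p)^2\ge\Theta\sum_i\frac{\big(|G|\,\bar p(x_i)^\gamma|Q_i|\big)^{1+\varrho}}{(|G|N_i)^\varrho}-3\eta N^{-\varrho}.
\end{equation}

H\"older's inequality states that $\sum a_i^{1+\varrho}b_i^{-\varrho}\ge(\sum a_i)^{1+\varrho}(\sum b_i)^{-\varrho}$ for positive $a_i,b_i$. Here $\sum_i|G|N_i\le(1+\eta)N$. By choosing $R$ and then the cubes, we can bring $\sum_i|G|\,\bar p(x_i)^\gamma|Q_i|$ arbitrarily close to $\int\bar p^{\,\gamma}$. Letting $\eta\to0$ proves \eqref{eq:zador}.

\emph{Distribution of the points.} Put $a=\int_A\bar p^{\,\gamma}/\!\int\bar p^{\,\gamma}$, and suppose that $\#(X_N\cap A)/N\to t$ along a subsequence. Choose each cube inside $A$ or inside its complement, and apply H\"older's inequality separately to the two parts of \eqref{eq:lower}. The lower bound is then multiplied by
\[
\lim_{\eta\to0}\Big[\frac{a^{1+\varrho}}{(t+\eta)^\varrho}+\frac{(1-a)^{1+\varrho}}{(1-t+\eta)^\varrho}\Big].
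\]
This exceeds one unless $t=a$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:design} for the trivial group describes unrestricted Bayesian cubature. To reach the same small error, the symmetric method therefore needs asymptotically
\[
\Gamma=\Big(\frac{\int\bar p^{\,\gamma}}{\int p^\gamma}\Big)^{1+1/\varrho}
=\exp\Big(\min_{q\ \mathrm{symmetric}}D_{1+\varrho}(p_\gamma\,\|\,q)\Big)
\]
times as many evaluations. Here $p_\gamma=p^\gamma/\!\int p^\gamma$, the minimum is over probability densities, and $D_{1+\varrho}(p_\gamma\|q)=\varrho^{-1}\log\int p_\gamma^{1+\varrho}q^{-\varrho}$ is the R\'enyi divergence. The second equality follows from $\int p^2q^{-\varrho}=\int\bar p^{\,2}q^{-\varrho}$ and H\"older's inequality. It resembles the sample size law for importance sampling \cite{CD}.

Since $\gamma<2$,
\[
\frac1{|G|}\sum_gp(gx)^\gamma\le\bar p(x)^\gamma\le\frac1{|G|^{\gamma/2}}\sum_gp(gx)^\gamma .
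\]
Hence $1\le\Gamma\le|G|$, and $\Gamma=1$ only when $p$ is symmetric. By the last claim of the theorem, points with a non-trivial stabiliser form a vanishing proportion of an optimal set, so $J\sim N/|G|$. At equal accuracy, the order of the linear system is thus reduced by the factor $|G|/\Gamma\ge1$. For example, if $\nu=\mathrm N(x_0,\mathrm I)$, the choice $q=\mathrm N(0,\gamma^{-1}\mathrm I)$ gives $\Gamma\le\e^{|x_0|^2}$ for all $m$, $s$ and $G$.
\end{remark}

\section{Discussion}\label{sec:discussion}

For Mat\'ern kernels and admissible densities, one function answers the design questions raised by the symmetric change of measure. The symmetric density should be proportional to $\bar p$, and the points should be distributed according to $\bar p^{\,2m/(2s+m)}$. On regular point sets, the $J$ equations of the symmetric method then reproduce to first order the posterior that the standard method obtains from $N$ equations.

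Three limitations remain. \emph{First}, our bounds are informative when the points become dense in a fixed dimension, and the constants depend on $m$ and $s$. They do not cover the Gaussian kernel, or sparse grids of fixed level in growing dimension. \emph{Second}, the kernel integrals of $\bar p$ will rarely have a closed form. They do not involve the integrand, but we have assumed them to be exact. When a simpler admissible density is preferred, Theorem~\ref{thm:any} shows that only second-order accuracy is lost, and it gives the corrected variance. \emph{Third}, Theorem~\ref{thm:cover} assumes that the smoothness $s$ is known. It would be useful to know whether $s$ can also be estimated from the orbit sums without loss of coverage.

\end{document}
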